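# Short Proofs and Counterexamples for a Hybrid Iterative Method for Variational Inequalities with Generalized Pseudo-contractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the existence theorem and the convergence theorem of Sahu, Wong and Yao for variational inequalities over common fixed point sets of pseudo-contractive mappings, in Banach spaces with a uniformly Gâteaux differentiable norm. We prove the existence theorem under its original hypotheses, by a short argument without Banach limits or subsequences. The convergence theorem is false as stated, and it remains false if the regularization parameters are required to tend to zero. We show that, under its hypotheses, the iterates converge to the solution if and only if their residuals tend to zero. If the mappings are continuous, an extra condition on the control parameters alone also ensures convergence.

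*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* pseudo-contractive mapping, variational inequality, asymptotic center, Bruck iteration.

## 1 Introduction

A variational inequality over a fixed point set can often be solved by following a path of regularized problems. The model is the following theorem.

**Theorem 1.1 (Reich [13])** *Let $T$ be a nonexpansive self-mapping of a bounded closed convex subset $C$ of a uniformly smooth Banach space, and let $u\in C$. The points $y_b=bu+(1-b)Ty_b$ converge strongly to a fixed point of $T$ as $b\to0^+$.*

Sahu, Wong and Yao [14] replaced $T$ by a family $\mathcal T=\{T_s:s\in G\}$ of pseudo-contractive mappings with common fixed point set $F(\mathcal T)$, and $u$ by a generalized $\Phi$-pseudo-contractive mapping $A$. With $\mathcal F=I-A$ and $J$ the duality mapping, their problem is
$$\text{find } z\in F(\mathcal T)\text{ such that }\langle\mathcal Fz,J(z-v)\rangle\le0\text{ for all }v\in F(\mathcal T).\tag{1.1}$$
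Their existence theorem [14, Theorem 3.2] obtains the solution as the limit of a path. Their main convergence theorem [14, Theorem 4.3] asserts that an explicit iteration, Algorithm 4.1 below, has the same limit. Everything we say about [14] refers to the version dated June 13, 2010.

The usual proofs of path convergence minimize a convex function attached to a sequence on the path. In [14] this function is a Banach limit. Morales [12] used an upper limit; see the account of Kohlenbach and Sipoş [11, Section 3]. Both arguments extract a convergent subsequence and then identify all subsequential limits.

The explicit iteration goes back to Bruck [2], who used "acceptably paired" parameters in Hilbert space. Chidume and Zegeye [4] treated Lipschitz pseudo-contractions in Banach spaces. Both papers restrict the variation of the parameters, whereas [14] does not. For the analogous evolution equation, Cominetti, Peypouquet and Sorin [6] showed that convergence can fail without such a restriction.

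In Section 3 we prove the existence theorem at full strength. We keep Morales's upper limit, but take it over the whole path and show that its minimum is zero. This gives convergence at once. We also close a gap in the original proof with an averaging device of Bruck [3].

The convergence theorem cannot be proved at full strength, because **it is false**. Section 4 contains two counterexamples, which also refute [14, Theorem 4.4]. In its place we prove Theorem 4.3. Under the original hypotheses, even without the semigroup law, the iterates converge to the solution exactly when $x_n-T_{s_n}x_n\to0$. For continuous mappings they also converge whenever the parameters satisfy a block condition (S4). One estimate yields both statements. In Section 5 we show that for a single nonexpansive mapping it is enough to add the hypothesis that the regularization parameters tend to zero.

## 2 Preliminaries

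Throughout, $X$ is a real Banach space with a uniformly Gâteaux differentiable norm, and $C\subseteq X$ is nonempty, closed and convex. The normalized duality mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$, so
$$\|x\|^2-\|y\|^2\ge2\langle x-y,Jy\rangle.\tag{2.1}$$
For a smooth norm, uniform Gâteaux differentiability is equivalent to the following standard property (see [5, 8]):

(J) for each $u\in X$, the function $x\mapsto\langle u,Jx\rangle$ is uniformly continuous on bounded sets.

### 2.1 Classes of mappings

A mapping $T:C\to C$ is *pseudo-contractive* if $B=I-T$ is accretive, that is, $\langle Bx-By,J(x-y)\rangle\ge0$ for all $x,y\in C$. It is *demicontinuous* if it sends norm convergent sequences $x_n\to x$ to weakly convergent sequences $Tx_n\rightharpoonup Tx$.

Let $\Phi:[0,\infty)\to[0,\infty)$ be strictly increasing with $\Phi(0)=0$. A mapping $A:C\to C$ is *generalized $\Phi$-pseudo-contractive* if $\mathcal F=I-A$ satisfies
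$$\langle\mathcal Fx-\mathcal Fy,J(x-y)\rangle\ge\Phi(\|x-y\|),\qquad x,y\in C.\tag{2.2}$$
The $\phi$-strongly pseudo-contractive mappings of [14] are the case $\Phi(t)=t\phi(t)$.

### 2.2 Families of mappings

Let $G\subseteq[0,\infty)$ be unbounded, and let $\mathcal T=\{T_s:s\in G\}$ be a family of self-mappings of $C$. We write $B_s=I-T_s$. Limits in $s$ are taken as $s\to\infty$ in $G$. The family

1. has *property* $(\mathscr A)$ if, for every bounded net $\{x_s\}$ in $C$ with $B_sx_s\to0$, we have $B_tx_s\to0$ for each $t\in G$;
2. is *nearly uniformly $L$-Lipschitzian* with net $\{a_s\}$ if $0\le a_s\to0$ and $\|T_sx-T_sy\|\le L\|x-y\|+a_s$ for all $x,y\in C$ and $s\in G$;
3. is a *semigroup* if $G$ is closed under addition and $T_{s+t}=T_sT_t$.

### 2.3 The regularized equation

We use the following fixed point theorem only to define paths and resolvents.

**Theorem 2.1 (Xiang [16])** *A continuous generalized $\Phi$-pseudo-contractive self-mapping of a nonempty closed convex subset of a Banach space has exactly one fixed point.*

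**Lemma 2.2** *Let $A:C\to C$ be continuous and generalized $\Phi$-pseudo-contractive, and let each $T_s$ be pseudo-contractive. For $s\in G$ and $\varepsilon>0$ consider the equation*
$$B_sy+\varepsilon\mathcal Fy=0,\qquad y\in C.\tag{2.3}$$

*(a) If $T_s$ is continuous, then (2.3) has exactly one solution.*

*(b) Every solution satisfies $\varepsilon\langle\mathcal Fy,J(y-x)\rangle\le\|B_sx\|\,\|y-x\|$ for all $x\in C$.*

*(c) For $v\in F(\mathcal T)$, every solution satisfies*
$$\Phi(\|y-v\|)\le\langle Av-v,J(y-v)\rangle\quad\text{and}\quad\|y-v\|\le\|Ay-v\|.$$

*(d) If $p\in F(\mathcal T)$ is a norm limit of solutions of equations (2.3), then $p$ is the unique solution of (1.1).*

*Proof.* (a) Apply Theorem 2.1 to $(\varepsilon A+T_s)/(1+\varepsilon)$, with the function $\varepsilon\Phi/(1+\varepsilon)$.

(b) By accretivity, $\varepsilon\langle\mathcal Fy,J(y-x)\rangle=-\langle B_sy,J(y-x)\rangle\le-\langle B_sx,J(y-x)\rangle$.

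(c) By (b), $\langle\mathcal Fy,J(y-v)\rangle\le0$. Combine this with (2.2) for the first inequality, and with $y-v=\mathcal Fy+(Ay-v)$ for the second.

(d) By (J), the inequality $\langle\mathcal Fy,J(y-v)\rangle\le0$ passes to the limit, so $p$ solves (1.1). If $p'$ is another solution, adding the two variational inequalities gives $\Phi(\|p-p'\|)\le0$. □

## 3 Existence Results

Put
$$E_{\mathcal T}(C)=\{x\in C:T_sx=\lambda x+(1-\lambda)Ax\text{ for some }\lambda>1,\ s\in G\}.$$
This is the set of all solutions of the equations (2.3), with $\varepsilon=\lambda-1$. Case (a) of the next theorem is [14, Theorem 3.2], and case (b) gives [14, Theorem 3.4].

**Theorem 3.1** *Let $X$ be reflexive, with a uniformly Gâteaux differentiable norm. Let $A:C\to C$ be continuous and generalized $\Phi$-pseudo-contractive, with bounded range. Let $\mathcal T$ be a family of continuous pseudo-contractive self-mappings of $C$ with property $(\mathscr A)$. Assume one of the following:*

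*(a) $E_{\mathcal T}(C)$ is bounded, and every nonempty bounded closed convex subset of $C$ has the fixed point property for nonexpansive self-mappings;*

*(b) $X$ is strictly convex and $F(\mathcal T)\ne\emptyset$.*

*Then (1.1) has a unique solution $y^*$. Whenever $b_s\in(0,1)$ and $b_s\to0$, the points*
$$y_s=b_sAy_s+(1-b_s)T_sy_s\tag{3.1}$$
*converge strongly to $y^*$.*

*Proof.* Fix such a net $\{b_s\}$. Equation (3.1) is (2.3) with $\varepsilon_s=b_s/(1-b_s)$. The net $\{y_s\}$ is bounded, by hypothesis in case (a) and by Lemma 2.2(c) in case (b). Thus $B_sy_s=-\varepsilon_s\mathcal Fy_s\to0$, and so $B_ty_s\to0$ for each $t$. The function
$$r(x)=\limsup_{s\to\infty}\|y_s-x\|,\qquad x\in C,$$
is convex, continuous and coercive. By reflexivity, its set $M$ of minimizers is nonempty, bounded, closed and convex.

*Step 1: $M$ is invariant under the resolvents.* For $x\in C$, Lemma 2.2(a), with the constant mapping $x$ in place of $A$, gives a point $R_tx\in C$ such that $R_tx+(1+t)B_tR_tx=x$. Accretivity yields
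$$\|R_tx-y\|\le\|x-y-(1+t)B_ty\|,\qquad x,y\in C.\tag{3.2}$$
Taking $y=R_tx'$ shows that $R_t$ is nonexpansive. Taking $y=y_s$ shows that $r(R_tx)\le r(x)$. Hence $R_t(M)\subseteq M$.

*Step 2: $M$ contains a point $p$ of $F(\mathcal T)$.* In case (b), take $v\in F(\mathcal T)$ and let $p$ be the unique point of $M$ nearest to $v$. By (3.2), $\|R_tp-v\|\le\|p-v\|$. Hence $R_tp=p$, that is, $B_tp=0$, for all $t$.

In case (a), let $d=\operatorname{diam}M$. For $x\in M$ we have $\|B_sR_sx\|\le d/(1+s)$. Property $(\mathscr A)$ therefore applies to $\{R_sx_s\}$ for every choice of points $x_s\in M$. It follows that
$$\lim_{s\to\infty}\ \sup_{x\in M}\|B_tR_sx\|=0,\qquad t\in G.\tag{3.3}$$
Choose $t_n\to\infty$ inductively so that
$$(1+t_j)\|B_{t_j}R_{t_n}x\|\le\frac1{(n+1)!}\qquad\text{for } x\in M,\ j<n.$$
Put $c_j=1/j!-1/(j+1)!$, so that $\sum_{j\ge n}c_j=1/n!$. The nonexpansive self-mapping $\sum_{j\ge1}c_jR_{t_j}$ of $M$ has a fixed point $p$. Write $p_n=R_{t_n}p$. By (3.2), $\|p_j-p_n\|\le\|p-p_n\|+1/(n+1)!$ for $j<n$. Therefore
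$$\|p-p_n\|\le\sum_{j\ne n}c_j\|p_j-p_n\|\le\Big(1-\frac1{n!}\Big)\|p-p_n\|+\frac{1+d}{(n+1)!}.$$
Thus $\|p-p_n\|\le(1+d)/(n+1)$. By continuity and (3.3), $B_tp=\lim_nB_tp_n=0$ for all $t$.

*Step 3: $r(p)=0$.* Suppose that $\rho=r(p)>0$. Put $u=Ap-p$ and $p'=p+\tau u\in C$. By (J), we can take $\tau\in(0,1)$ so small that $\tau\|u\|\le\rho/4$ and
$$\langle u,J(y_s-p')\rangle\ge\langle u,J(y_s-p)\rangle-\tfrac12\Phi(\rho/2)\qquad\text{for all }s.$$
If $\|y_s-p\|\ge\rho/2$, the right side is at least $\frac12\Phi(\rho/2)$ by Lemma 2.2(c). Then (2.1) gives
$$\|y_s-p'\|^2\le\|y_s-p\|^2-\tau\Phi(\rho/2).$$
For all other $s$ we have $\|y_s-p'\|\le3\rho/4$. Hence $r(p')<\rho$, which contradicts $p\in M$.

So $y_s\to p$, and Lemma 2.2(d) finishes the proof. □

**Remark 3.2** (I) By Kirk's fixed point theorem [10], case (a) also contains [14, Theorem 3.3], where $C$ has normal structure.

(II) If all the $T_s$ have the same fixed point set, Step 2 in case (a) reduces to taking a fixed point of one $R_t$ in $M$. The proof in [14] treats this equality of fixed point sets as a consequence of $(\mathscr A)$. It is not one: consider $T_nx=\min\{x,1/n\}$ on $[0,1]$. The rapidly decreasing weights that close this gap are adapted from Bruck's treatment of decreasing sequences of nonexpansive retracts [3].

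## 4 Convergence of the hybrid iterative method

We work under the following hypotheses.

(H1) $A:C\to C$ is uniformly continuous and generalized $\Phi$-pseudo-contractive, with bounded range.

(H2) $\mathcal T$ consists of demicontinuous pseudo-contractive self-mappings of $C$. It is nearly uniformly $L$-Lipschitzian with net $\{a_s\}$, it has property $(\mathscr A)$, and $F(\mathcal T)\neq\emptyset$.

(H3) There is a norm convergent net $\{z_s\}$ in $C$ with $B_sz_s+\varepsilon_s\mathcal Fz_s=0$, where $0<\varepsilon_s\to0$.

The parameters $s_n\in G$ and $\lambda_n,\theta_n\in(0,1]$ satisfy $s_n\to\infty$ and

(S1) $\lambda_n(1+\theta_n)\le1$ and $\lambda_n/\theta_n\to0$ (hence $\lambda_n\to0$);

(S2) $\sum_n\lambda_n\theta_n=\infty$;

(S3) $a_{s_n}/\theta_n\to0$.

The hypotheses of [14, Theorem 4.3] imply all of these. In particular, that theorem assumes, for a net $b_s\to0$ in $(0,1)$, the convergence as $s\to\infty$ of
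$$z_{m,s}=b_sAz_{m,s}+(1-b_s)\big((1-\lambda_m)z_{m,s}+\lambda_mT_sz_{m,s}\big)$$
for each $m$. These points solve (2.3) with $\varepsilon=b_s/((1-b_s)\lambda_m)$, so any one $m$ gives (H3).

**Algorithm 4.1 ([14])** Starting from $x_1\in C$, put
$$x_{n+1}=(1-\lambda_n(1+\theta_n))x_n+\lambda_nT_{s_n}x_n+\lambda_n\theta_nAx_n.\tag{4.1}$$

The next lemma is the familiar comparison of approximate fixed points with the path; cf. Shioji and Takahashi [15].

**Lemma 4.2** *Assume (H1)–(H3). Then $y^*=\lim_sz_s$ is the unique solution of (1.1). If $\{u_n\}\subseteq C$ is bounded, $t_n\to\infty$ in $G$ and $B_{t_n}u_n\to0$, then*
$$\liminf_{n\to\infty}\langle\mathcal Fy^*,J(u_n-y^*)\rangle\ge0.\tag{4.2}$$

*Proof.* First, $B_tu_n\to0$ for each $t$. Otherwise, pass to a subsequence along which $t_n$ increases strictly and $\|B_tu_n\|$ stays away from $0$. The net equal to $u_n$ at $t_n$, and to one chosen point of $F(\mathcal T)$ at all other indices, then violates $(\mathscr A)$.

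Applying this to $u_n=z_{t_n}$ and using demicontinuity gives $y^*\in F(\mathcal T)$. The first assertion now follows from Lemma 2.2(d).

For general $\{u_n\}$, Lemma 2.2(b) gives $\liminf_n\langle\mathcal Fz_s,J(u_n-z_s)\rangle\ge0$ for each $s$. By (J) and the continuity of $\mathcal F$, this pairing tends to $\langle\mathcal Fy^*,J(u_n-y^*)\rangle$ as $s\to\infty$, uniformly in $n$. □

The following condition is modelled on Bruck's acceptably paired sequences [2]. The block argument that uses it follows his scheme.

(S4) $\theta_n\to0$, and there are blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$, with $1=n_1<n_2<\cdots$, such that $T_{s_n}=T_{s_{n_k}}$ for $n\in I_k$ and
$$\max_{n\in I_k}\Big|\frac{\theta_{n_k}}{\theta_n}-1\Big|\to0,\qquad\kappa:=\inf_k\sum_{n\in I_k}\lambda_n\theta_n>0.$$

Every family satisfying (H2) admits parameters satisfying (S1)–(S4). Take $\lambda_n=(n+3)^{-1/2}$, $\theta_n=(n+3)^{-1/4}$ and $n_k=k^4$. On $I_k$, let $s_n\ge k$ be constant and so large that $a_{s_n}\le\theta_n/k$.

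**Theorem 4.3** *Let $X$ have a uniformly Gâteaux differentiable norm. Assume (H1)–(H3) and (S1)–(S3), and suppose that the sequence (4.1) is bounded. Let $y^*$ be the solution of (1.1).*

*(a) $x_n\to y^*$ if and only if $x_n-T_{s_n}x_n\to0$.*

*(b) If (S4) holds and the $T_s$ are continuous, then $x_n\to y^*$. Continuity may be replaced by solvability of the equations (2.3).*

*Proof.* Put $\alpha_n=\lambda_n\theta_n$, $\sigma_n=\|x_n-y^*\|$ and $D_n=\theta_n^{-1}B_{s_n}+\mathcal F$. Then $x_{n+1}=x_n-\alpha_nD_nx_n$, and $D_n$ satisfies (2.2) in place of $\mathcal F$.

The bound $\|B_{s_n}x_n\|\le(1+L)\sigma_n+a_{s_n}$ proves the "only if" part of (a). It also gives $\|x_{n+1}-x_n\|=O(\lambda_n)$. Hence $h_n=D_nx_n-D_nx_{n+1}$ satisfies
$$\|h_n\|\le\frac{(1+L)\|x_{n+1}-x_n\|+a_{s_n}}{\theta_n}+\|\mathcal Fx_n-\mathcal Fx_{n+1}\|\to0.$$
By (2.1), for every $w\in C$,
$$\|x_n-w\|^2-\|x_{n+1}-w\|^2\ge2\alpha_n\big[\Phi(\|x_{n+1}-w\|)+\langle D_nw+h_n,J(x_{n+1}-w)\rangle\big].$$
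Fix $\delta>0$. If a bounded sequence $\{w_n\}\subseteq C$ satisfies
$$\liminf_{n\to\infty}\langle D_nw_n,J(x_{n+1}-w_n)\rangle\ge0,\tag{4.3}$$
then the last pairing in the bracket, with $w=w_n$, is eventually at least $-\frac12\Phi(\delta)$. So for all large $n$,
$$\|x_{n+1}-w_n\|^2\le\max\{\delta^2,\ \|x_n-w_n\|^2-\alpha_n\Phi(\delta)\}.\tag{4.4}$$

(a) Suppose that $B_{s_n}x_n\to0$, and take $w_n=y^*$. Since $D_ny^*=\mathcal Fy^*$, Lemma 4.2 gives (4.3). By (4.4) and (S2), $\sigma_n\le\delta$ for all large $n$. As $\delta$ is arbitrary, $x_n\to y^*$.

(b) Let $v_k\in C$ solve $D_{n_k}v_k=0$. By Lemma 2.2(c), $\{v_k\}$ is bounded, so $B_{s_{n_k}}v_k=-\theta_{n_k}\mathcal Fv_k\to0$. Lemmas 2.2(c) and 4.2 now give $\Phi(\|v_k-y^*\|)\to0$. Thus $v_k\to y^*$.

Take $w_n=v_k$ for $n\in I_k$. Then $D_nw_n=(1-\theta_{n_k}/\theta_n)\mathcal Fv_k\to0$, so (4.3) holds. Iterate (4.4) within $I_k$ and replace $v_k$ by $y^*$. Uniformly for $n_k\le n\le n_{k+1}$, we get
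$$\sigma_n^2\le\max\Big\{\delta^2,\ \sigma_{n_k}^2-\Phi(\delta)\sum_{n_k\le i<n}\alpha_i\Big\}+o(1)\qquad(k\to\infty).\tag{4.5}$$
In particular, $\sigma_{n_{k+1}}^2\le\max\{2\delta^2,\ \sigma_{n_k}^2-\kappa\Phi(\delta)/2\}$ for large $k$. Hence $\sigma_{n_k}^2\le2\delta^2$ eventually, and (4.5) gives $\limsup_n\sigma_n^2\le2\delta^2$. Again $\delta$ is arbitrary. □

**Corollary 4.4** *Let $X$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Assume (H1), (H2) and (S1)–(S4), and let the $T_s$ be continuous. If the sequence (4.1) is bounded, it converges strongly to the unique solution of (1.1).*

*Proof.* Theorem 3.1(b) supplies (H3). Apply Theorem 4.3(b). □

Theorems 4.3 and 4.4 of [14] assert convergence for semigroups with neither the residual condition nor (S4). Both are false.

**Example 4.5** Let $X=\mathbb R$, $C=[0,1]$, $G=\mathbb N$, $T_s\equiv0$ and $A\equiv1$. Take $s_n=n$, $\lambda_n=1/(n+1)$ and $\theta_n=1$. All hypotheses of [14, Theorems 4.3 and 4.4] hold, with $a_s=0$ and $y^*=0$. But $x_1=1/2$ gives $x_n=1/2$ for every $n$.

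The error lies in [14, Lemma 4.2], which claims (4.2) for *every* bounded sequence in $C$. For $u_n=Ay^*$ this would force $Ay^*=y^*$. In formula (4.7) of that paper, the index $m_0$ cannot be chosen independently of $t$.

Adding the hypothesis $\theta_n\to0$ does not repair either theorem.

**Example 4.6** We construct a nonexpansive semigroup for which all hypotheses of [14, Theorems 4.3 and 4.4] hold, with
$$\lambda_n=(n+3)^{-1/2},\qquad\theta_n=(n+3)^{-1/4},$$
and yet $x_n\not\to y^*$.

*The space.* Let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$. Write $x(k)$ for coordinates, and put $q(x)=\sum_{k\ge1}4^{-k}x(k)^2$. Define an equivalent norm $N$ on $\ell_2$ by
$$N(f)^2=\tfrac34\max\Big\{\sup_{k\ge1}|f(0)-2f(k)|^2,\ \sum_{k\ge1}f(k)^2\Big\}+\tfrac14f(0)^2+q(f).$$
Let $|\cdot|_1$ be its dual norm under the standard pairing. Let $X$ be $\ell_2$ with the equivalent norm
$$\|x\|^2=\tfrac23|x|_1^2+\tfrac13x(0)^2+q(x).$$
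If $N(f_n)=N(f_n')=1$ and $N(f_n+f_n')\to2$, the quadratic terms in $N^2$ force $f_n-f_n'\to0$ coordinatewise, hence weak\*. By Šmulyan's criterion [8, Theorem II.6.7], this says that $|\cdot|_1$ is uniformly Gâteaux differentiable. Adding a continuous positive definite quadratic form preserves (J) and gives strict convexity. So $X$ is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm.

For $k\ge1$ put
$$\omega_k=e_0-\tfrac32e_k,\qquad\ell_k(x)=x(0)+\tfrac23x(k)=\tfrac23\big(x(0)+x(k)\big)+\tfrac13x(0).$$
Then $\ell_k(\omega_k)=0$. Convexity of the square gives $N(f)\ge|f(0)-\frac32f(k)|$, and letting $k\to\infty$ gives $N(f)\ge|f(0)|$. Thus $|\omega_k|_1\le1$ and $|e_0|_1\le1$. Also $N(e_0)=1$ and $N(e_0+e_k)\le1+2^{-k}$. Consequently
$$\|e_0\|=1,\quad|x(0)|\le\|x\|,\quad1\le\|\omega_k\|\le1+2^{-k},\quad|\ell_k(x)|\le(1+2^{-k})\|x\|.$$

*The semigroup.* The function
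$$g(x)=\max\Big\{0,\ \inf_{k\ge1}\frac{\ell_k(x)+2^{-k}}{1+2^{-k}}\Big\}$$
is $1$-Lipschitz, and letting $k\to\infty$ shows that $g(x)\le\max\{0,x(0)\}$. Let $\gamma_k:[0,\infty)\to X$ be the unit speed broken line that runs from $0$ to $-\frac32\,2^{-k}e_k$ and then continues in the direction $\omega_k$. On the first piece $x(0)=0$, and on the second $\ell_k(x)=-2^{-k}$. Hence $g\circ\gamma_k=0$.

The mappings $U_k=\gamma_k\circ g$ are therefore nonexpansive, fix $0$, and satisfy $U_jU_k=0$ for all $j,k$. Let $C$ be the closed unit ball of $X$, let $A\equiv e_0$, and let $G=\{\log m:m=2,3,\dots\}$. Put $T_{\log m}=U_k$ if $m$ is the $k$th prime, and $T_{\log m}=0$ if $m$ is composite. Then $T_sT_t=0=T_{s+t}$. Moreover,
$$\|x\|\le\|x-T_sx\|+\|T_sx-T_sT_sx\|\le2\|B_sx\|.$$
This inequality gives property $(\mathscr A)$ and $F(\mathcal T)=\{0\}$. It also shows that all the paths $z_{m,s}$ converge to $y^*=0$. We may take $L=1$ and $a_s=0$.

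*The iterates.* Let $s_n$ be the logarithm of the $n$th prime, so that $T_{s_n}=U_n$, and let $x_1=0$. The vector $U_nx_n$ lies in the span of $e_0$ and $e_n$, and $|(U_nx_n)(n)|\le3$. By induction, $x_n(k)=0$ for $k\ge n$. Hence $m_n=\sup_{k\ge1}|x_n(k)|$ satisfies
$$m_{n+1}\le\max\{(1-\lambda_n)m_n,\ 3\lambda_n\}.$$
Since $(1-\lambda_n)\lambda_n\le\lambda_{n+1}$ and $\lambda_n\le2\lambda_{n+1}$, we get $m_n\le6\lambda_n$.

Put $\xi_n=x_n(0)$. As $\xi_n\le1$, the definition of $g$ gives $g(x_n)\ge\xi_n-4\lambda_n$. Also $\gamma_n(t)(0)\ge t-O(2^{-n})$ uniformly for $t\in[0,1]$. Therefore $(U_nx_n)(0)\ge\xi_n-O(\lambda_n)$, and (4.1) yields
$$\xi_{n+1}\ge\xi_n+\lambda_n\theta_n\big(1-\xi_n-O(\lambda_n/\theta_n)\big).$$
By (S1) and (S2), this is incompatible with $\xi_n\to0$. Thus $x_n\not\to y^*$. □

**Remark 4.7** Example 4.6 uses the freedom in the choice of $X$ and $G$ that [14] allows. We do not decide whether adding $\theta_n\to0$ suffices for semigroups in Hilbert space, or for semigroups indexed by $\mathbb N$ or $[0,\infty)$.

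## 5 Applications

The applications in [14, Section 5] all reduce to one nonexpansive mapping. In that case the residual condition follows from $\theta_n\to0$. We use the following quantitative form of Ishikawa's asymptotic regularity theorem [9].

**Lemma 5.1 (Cominetti, Soto and Vaisman [7])** *Let $T$ be a nonexpansive self-mapping of a convex set of diameter $d<\infty$ in a normed space. If $u_m$ lies in this set and $u_{i+1}=(1-\lambda_i)u_i+\lambda_iTu_i$ for $i\ge m$, with $\lambda_i\in(0,1)$, then*
$$\|u_n-Tu_n\|\le d\Big(\pi\sum_{m\le i<n}\lambda_i(1-\lambda_i)\Big)^{-1/2},\qquad n>m.$$

**Theorem 5.2** *Let $X$ have a uniformly Gâteaux differentiable norm. Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and put $T_s=T$ for all $s$. Assume (H1), (S1), (S2) and $\theta_n\to0$. Suppose that (H3) holds, as it does when $X$ is reflexive and strictly convex. Then the sequence (4.1) converges strongly to the unique solution $y^*$ of (1.1).*

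*Proof.* Hypotheses (H2) and (S3) hold with $a_s=0$, and the assertion about (H3) is Theorem 3.1(b). Let $K$ be the intersection of $C$ with a closed ball about $y^*$ that contains $x_1$ and $A(C)$, and let $d=\operatorname{diam}K$. Then $T(K)\subseteq K$, and all $x_n$ lie in $K$.

Fix $H>0$. For large $n$ choose $m<n$ with $H\le\sum_{m\le i<n}\lambda_i\le H+1$. Since $\sum_i\lambda_i=\infty$, we have $m\to\infty$ as $n\to\infty$. Run the iteration of Lemma 5.1 from $u_m=x_m$. Each of its steps is nonexpansive, and (4.1) differs from it by the term $\lambda_i\theta_i(Ax_i-x_i)$. Hence
$$\|x_n-u_n\|\le d\sum_{m\le i<n}\lambda_i\theta_i\le d(H+1)\sup_{i\ge m}\theta_i\to0.$$
Since $\lambda_i\to0$, Lemma 5.1 gives $\limsup_n\|x_n-Tx_n\|\le d/\sqrt{\pi H}$. Let $H\to\infty$ and apply Theorem 4.3(a). □

In a strictly convex space, a convex combination, with positive weights, of finitely or countably many nonexpansive mappings with a common fixed point has exactly their common fixed points as its fixed points (Bruck [1]). Applying Theorem 5.2 to such combinations recovers [14, Theorem 5.2 and Corollaries 5.3–5.5] under the additional hypothesis $\theta_n\to0$. Example 4.5 shows that this hypothesis cannot be dropped from Theorem 5.2.
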